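\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}

\title{An Approximation Scheme for Spherical Principal Component Analysis\\ in Time Polynomial in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spherical Principal Component Analysis (PCA) fits an $m\times n$ data matrix by a matrix of rank at most $r$ with unit columns, so that the error measures angles. The problem is nonconvex, and the algorithm proposed for it is only guaranteed to reach a critical point. We give a deterministic algorithm that, for all data and every $r$, comes within a factor $1+\eps$ of the global minimum in time $2^{\mathrm{poly}(1/\eps)}\mathrm{poly}(m,n)$. Earlier approximation schemes for non-quadratic subspace fitting take time exponential in $r$. We also determine which angle losses can be optimized in this way. Under mild regularity conditions, and assuming $\mathrm P\neq\mathrm{NP}$, the loss $\varphi(\sin^2\theta)$ has a polynomial-time approximation scheme if and only if $\varphi$ is convex with positive slope at zero. It has a fully polynomial scheme only if it is the loss of ordinary PCA. Without normalization of the data, no loss other than that of ordinary PCA has a scheme at all.
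\end{abstract}

\section{Introduction}
Documents, images and learned embeddings are often compared by the angles between them. Such data have many coordinates, and the usual way to remove most of them is Principal Component Analysis (PCA). Although PCA is a nonconvex problem, one eigendecomposition gives its global optimum for every target dimension. This paper asks how much of that property survives when the error is measured by angles.

Let $X=[x_1~\cdots~x_n]\in\R^{m\times n}$ be the data and let $1\le r<m$ be the target dimension. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Angle-based PCA can be posed in two ways.
\begin{itemize}
\item Factorization. Liu, Li, Wang and Tang~\cite{liu} define \emph{spherical PCA} by
\begin{equation}\label{eq:spca}
\minimize_{U\in\R^{m\times r},\,V\in\R^{r\times n}}\ h(U,V)=\|X-UV\|_F^2\quad s.t.\quad U^\top U=I,\ \ \|v_j\|=1\ \ \forall j,
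\end{equation}
where $v_1,\dots,v_n$ are the columns of $V$.
\item Subspace fitting. Put $k=m-r$, and let $\bbP_k$ be the set of orthogonal projections of rank $k$. If $R\in\bbP_k$ and $\|x_j\|=1$, then $x_j^\top Rx_j=\sin^2\theta_j$, where $\theta_j$ is the angle between $x_j$ and the $r$-dimensional subspace $\ker R$. For a loss $\varphi$ and weights $w_j>0$, we solve
\begin{equation}\label{eq:main}
\minimize_{R\in\bbP_k}\ F_\varphi(R)=\sum_{j=1}^n w_j\,\varphi(x_j^\top Rx_j).
\end{equation}
Ordinary PCA is $\varphi(s)=s$. The loss $\varphi(s)=\arcsin^2\sqrt s$ fits a great subsphere by least squares in the geodesic distance, which is the problem behind principal geodesic analysis on spheres~\cite{fletcher,jung}.
\end{itemize}
For fixed $U$, the best $v_j$ in Eq.~\eqref{eq:spca} is $U^\top x_j/\|U^\top x_j\|$, or any unit vector if $U^\top x_j=0$. Hence
\begin{equation}\label{eq:equiv}
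\min_V h(U,V)=\sum_j(\|x_j\|-1)^2+\sum_{j:\,x_j\ne0}\|x_j\|\,\varphi_{\rm sph}(\sin^2\theta_j),\qquad \varphi_{\rm sph}(s)=2-2\sqrt{1-s},
\end{equation}
where $\theta_j$ is the angle between $x_j$ and the range of $U$. Up to a nonnegative constant, the first formulation is therefore a special case of the second, and we work with the second.

\section{Motivation}
Liu et al.~\cite{liu} treat Eq.~\eqref{eq:spca} by alternating linearized minimization and prove convergence to a critical point. This does not control the error, because even a strict local minimizer can be worse than the optimum by an arbitrary factor. For unit data, normalizing the output of ordinary PCA loses at most a factor $2$, since $s\le\varphi_{\rm sph}(s)\le2s$, and this factor is tight. Section~\ref{sec:ex} gives both examples. We know of no earlier polynomial-time algorithm with a ratio below $2$ when $r$ is part of the input. Several statistical works use the loss $\sin^2\theta$ instead, which leads back to an eigenvalue problem~\cite{marsland,tabaghi,quaini}.

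The literature on Euclidean subspace approximation suggests that high accuracy should cost time exponential in $r$. The schemes for sums of $p$th powers of distances~\cite{sv,fl,cw}, and for their constrained versions~\cite{bhaskara}, all have this cost. For $p>2$ a semidefinite relaxation gives a constant ratio~\cite{dtv}, and some constant ratio is NP-hard~\cite{grsw}. For $1\le p<2$ the ratio $1+1/\mathrm{poly}(m)$ is NP-hard~\cite{cw}; see also the recent hardness result~\cite{bhatt} for the closely related $L_1\to L_2$ distortion of a subspace. The problem of maximizing $\sum_j\|U^\top x_j\|$ has the same optimizers as spherical PCA. It has a constant-factor approximation~\cite{nrv}, but it is NP-hard beyond $\sqrt{2/\pi}$ already for $r=1$~\cite{brs}. Neither statement transfers to the residual in Eq.~\eqref{eq:spca}.

We show that on the sphere the exponential dependence on $r$ can be removed, and we identify the losses for which this is possible.
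\begin{itemize}
\item Spherical PCA has a deterministic $(1+\eps)$-approximation in time $2^{\mathrm{poly}(1/\eps)}\mathrm{poly}(m,n)$, with no assumption on the data and no extra dimensions. So does Eq.~\eqref{eq:main} for every admissible convex loss with positive slope at zero (Theorems~\ref{thm:scheme} and~\ref{thm:spca}).
\item Every other admissible loss is NP-hard to approximate within some constant factor. Among the convex losses, only ordinary PCA allows time polynomial in $1/\eps$, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\item For data of unrestricted norm, every nonlinear admissible loss is NP-hard to approximate within some constant factor (Theorem~\ref{thm:euclid}).
\end{itemize}

\begin{remark}
The rank drops out for the following reason. When the data are bounded, a random unit combination of many eigenvectors of the covariance matrix has a small inner product with most data points. At small angles our losses are nearly proportional to the PCA loss, so such a direction can be discarded at the price that PCA would charge. We prove that the nonconvexity which remains involves only $\mathrm{poly}(1/\eps)$ eigenvectors on either side of the $r$th largest eigenvalue. We enumerate over this window and handle all other coordinates by convex programming.
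\end{remark}

Several ingredients are borrowed. The relaxation of $\bbP_k$ to its convex hull, and the use of random signed sums of eigenvectors, appear in~\cite{dtv}. Enumeration over a few eigenvectors is used in~\cite{abs}. Guessing some variables to make the remaining problem convex is the approach of~\cite{bhaskara}, where the number of guessed variables grows with $r$. As in~\cite{dtv,cw}, our reductions use heavily weighted coordinate vectors to force a discrete solution.

\section{Formulation And Algorithm}
\subsection{Objective Function with Smoothed Loss}
We first fix the class of losses.

\begin{definition}
A loss $\varphi:[0,1]\to[0,\infty)$ is \emph{admissible} if it is strictly increasing and H\"older continuous, it can be evaluated to accuracy $\nu$ in time polynomial in $1/\nu$ and the length of its argument, and
\[
\varphi(s)=c\,s^a\,(1+O(s^b))\qquad(s\to0)
\]
for some constants $a,b,c>0$. We call $a$ the \emph{order} of $\varphi$.
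\end{definition}

A convex admissible loss has order at least one, and its slope at zero is positive exactly when the order is one. The loss is fixed throughout, and implied constants may depend on it. In this section and the next, $\varphi$ is admissible, convex and of order one, $\eps\in(0,1]$, and we only assume $\|x_j\|\le1$.

\begin{lemma}\label{lem:smooth}
One can construct a number $1\le L\le\mathrm{poly}(1/\eps)$ and a convex $C^1$ function $\psi$ on $[0,\infty)$ such that $\psi(0)=0$, $\psi'(0)=1$, $\psi'\le L$, $\psi'$ is $L$-Lipschitz, and $\varphi\le c'\psi\le(1+\eps)\varphi$ on $[0,1]$ for some $c'>0$.
\end{lemma}
\begin{proof}
The function $\bar\varphi(s)=\varphi(s)/s$, with $\bar\varphi(0)=c$, is nondecreasing. It is also H\"older continuous. To see this, let $\gamma$ be a H\"older exponent of $\varphi$ and let $\delta=s'-s>0$. If $s'\le\delta^{\gamma/2}$, then $\bar\varphi(s')-\bar\varphi(s)=O(\delta^{b\gamma/2})$. Otherwise $\bar\varphi(s')-\bar\varphi(s)\le(\varphi(s')-\varphi(s))/s'=O(\delta^{\gamma/2})$.

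The Bernstein polynomial
\[
\varphi_d(s)=\sum_{i=0}^d\varphi(i/d)\binom di s^i(1-s)^{d-i}=s\,\E\,\bar\varphi\Big(\frac{1+\xi}{d}\Big),\qquad \xi\sim\mathrm{Binomial}(d-1,s),
\]
is increasing and convex on $[0,1]$, with $\varphi_d'\le d\varphi(1)$, $\varphi_d''\le d^2\varphi(1)$ and $\varphi_d'(0)=\bar\varphi(1/d)\ge c$. Since $\E((1+\xi)/d-s)^2\le1/d$, the ratio $\varphi_d/\varphi$ varies by a factor at most $1+\eps$ for some $d=\mathrm{poly}(1/\eps)$. Take $\psi=\varphi_d/\varphi_d'(0)$, continue it along its tangent beyond $1$, and take $L\ge d^2\varphi(1)/c$.
\end{proof}

For $s,s'\ge0$ and a nonnegative random variable $\xi$, we then have
\begin{equation}\label{eq:psi}
s\le\psi(s)\le Ls,\qquad \psi(s')\le\psi(s)+L(s'-s)_+,\qquad \E\psi(\xi)\le\psi(\E\xi)+\tfrac L2\Var\xi .
\end{equation}
For $P\succeq0$ and $W\in\R^{m\times k}$, define
\[
F(P)=\sum_jw_j\psi(x_j^\top Px_j),\qquad \Phi(W)=F(WW^\top),\qquad \OPT=\min_{R\in\bbP_k}F(R).
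\]
The function $F$ is convex and is monotone in the semidefinite order.

We choose coordinates in which the covariance matrix is diagonal:
\[
C=\sum_jw_jx_jx_j^\top=\diag(\lambda_1,\dots,\lambda_m),\qquad \lambda_1\le\dots\le\lambda_m .
\]
If $\lambda_k=0$, ordinary PCA has zero cost. Otherwise we scale the weights so that $\lambda_1+\dots+\lambda_k=1$. This sum is the minimum of $\tr(CR)$ over $\bbP_k$, so
\begin{equation}\label{eq:norm}
\tr(CP)\le F(P)\le L\tr(CP),\qquad 1\le\OPT\le L .
\end{equation}
Finally, let $B$ be the least power of two with $B\ge50L^2/\eps$, and put $\eta=1/B$.

\subsection{Proposed Algorithm}
The algorithm has two branches, according to the size of $\lambda_k$.

When $\lambda_k$ is small, we minimize $F$ over the convex set $\bbF_k=\{P:0\preceq P\preceq I,\ \tr P=k\}$ and round the solution. For a power of two $D$ and $0\le t\le D$, let $\Pi_{D,t}$ be the projection onto the span of the first $t$ columns of a $D\times D$ Hadamard matrix. All its diagonal entries equal $t/D$.

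\begin{lemma}\label{lem:round}
Given $P\in\bbF_k$, one can find in time $2^BB!\,\mathrm{poly}(m,n)$ a projection $R\in\bbP_k$ with
\[
F(R)\le(1+4L\eta)F(P)+LB^2\lambda_k .
\]
\end{lemma}
\begin{proof}
We first round the eigenvalues $\pi_1,\dots,\pi_m$ of $P$ by systematic sampling~\cite{madow}. For $u$ uniform in $[0,1)$, put
\[
\pi_i'=\eta\big(\lfloor B(\pi_1+\dots+\pi_i)+u\rfloor-\lfloor B(\pi_1+\dots+\pi_{i-1})+u\rfloor\big).
\]
Then $\pi_i'\in\{\eta\lfloor B\pi_i\rfloor,\eta\lceil B\pi_i\rceil\}$, $\E\pi_i'=\pi_i$, $\Var\pi_i'\le\eta\pi_i$ and $\sum_i\pi_i'=k$. Let $P'$ have the eigenvectors of $P$ and the eigenvalues $\pi_i'$. For $\|x\|\le1$, the Cauchy--Schwarz inequality gives $\Var(x^\top P'x)\le\eta\,x^\top Px$. By Eqs.~\eqref{eq:psi} and~\eqref{eq:norm}, one of the at most $m+1$ outcomes has $F(P')\le(1+L\eta/2)F(P)$. Fix this outcome.

For each $t\in\{1,\dots,B-1\}$, split the eigenvectors with eigenvalue $t\eta$ into blocks of size $B$. Fewer than $B$ are left over, and we set their eigenvalues to zero. This gives $P''\preceq P'$ with $k-B^2\le\tr P''\le k$. Let $G$ be a uniformly random $B\times B$ signed permutation matrix. Replace each block $t\eta I$ of $P''$ by $G\,\Pi_{B,t}\,G^\top$, using the same $G$ for all blocks. The result is a projection $R_0$ of rank $\tr P''$, and $\E R_0=P''$.

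In each row of $\Pi_{B,t}$, the squares of the off-diagonal entries sum to at most $t\eta$. Hence, for $z\in\R^B$,
\[
\Var(z^\top G\,\Pi_{B,t}\,G^\top z)\le2\sum_{i\ne i'}z_i^2z_{i'}^2\,\frac{t\eta}{B-1}\le4\eta\cdot t\eta\,\|z\|^4 .
\]
Let $\|x\|\le1$, and let $z$ run over the components of $x$ in the blocks. Adding standard deviations and applying Cauchy--Schwarz, we get
\[
\Var(x^\top R_0x)\le4\eta\Big(\sum_{\rm blocks}\sqrt{t\eta}\,\|z\|^2\Big)^2\le4\eta\,x^\top P''x .
\]
So some $G$ gives $F(R_0)\le(1+2L\eta)F(P'')\le(1+4L\eta)F(P)$.

It remains to restore the rank. The space $\ker R_0\cap\mathrm{span}(e_1,\dots,e_k)$ has dimension at least $k-\tr R_0$. Let $R_1$ project onto a subspace of it of exactly that dimension, which is at most $B^2$. Then $R=R_0+R_1\in\bbP_k$, and $F(R)\le F(R_0)+L\tr(CR_1)\le F(R_0)+LB^2\lambda_k$.
\end{proof}

When $\lambda_k$ is not small, we look for a basis of the range of $R$. With the convention $\lambda_i=\infty$ for $i>m$, put
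\begin{gather*}
q=\min(k,B^{10}),\qquad p=k-q,\qquad E=[e_1~\cdots~e_p]\in\R^{m\times p},\\
\mu=\min(\lambda_{k+Bq},B),\qquad J=\{i:\ p<i\le k+Bq,\ \lambda_i\le\mu\}.
\end{gather*}
The set $J$ is the window. It has at most $(B+1)q$ elements, and every index $i>p$ outside $J$ satisfies $\lambda_i\ge\mu$. Let $\rho=B^{-13}$, and let $\mathcal A$ be the set of $|J|\times q$ matrices $A$ with entries in $B^{-24}\mathbb Z$ and $\|A\|\le1-\rho/2$. For each $A\in\mathcal A$ we solve
\begin{equation}\label{eq:prog}
\begin{aligned}
\minimize_{Z\in\R^{m\times p},\,Y\in\R^{m\times q}}\quad&\Psi(Z,Y)=\Phi([E+Z,\ Y])+\mu\,(q-\|Y\|_F^2)\\
s.t.\quad&E^\top Z=0,\quad E^\top Y=0,\quad\|Z\|\le\eta,\quad\|Y\|\le1,\quad Y_J=A,
\end{aligned}
\end{equation}
where $Y_J$ consists of the rows of $Y$ indexed by $J$. If $p=0$, then $E$ and $Z$ are absent. The columns of $Y$ need not be orthonormal, and the missing squared length is charged at the price $\mu$. The next lemma shows that the missing part can be supplied at essentially this price.

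\begin{lemma}\label{lem:fill}
Suppose that $\mu<B$ and that $(Z,Y)$ is feasible for Eq.~\eqref{eq:prog}. One can find in time $2^B\mathrm{poly}(m,n)$ a matrix $\widehat Y$ with $E^\top\widehat Y=0$, $\widehat Y^\top\widehat Y=I$ and
\[
\Phi([E+Z,\ \widehat Y])\le(1+3L\eta)\,\Psi(Z,Y).
\]
\end{lemma}
\begin{proof}
Since $\mu=\lambda_{k+Bq}$, we have $|J|=(B+1)q$. The vectors supported on $J$ and orthogonal to the columns of $Y$ therefore form a space of dimension at least $Bq$. Arrange $Bq$ orthonormal vectors of this space into matrices $S_1,\dots,S_B\in\R^{m\times q}$. For independent random signs $\xi_i$, put
\[
\Gamma=I-Y^\top Y,\qquad S=\sqrt\eta\,\sum_{i=1}^B\xi_iS_i,\qquad \widehat Y=Y+S\,\Gamma^{1/2}.
\]
Then $S^\top S=I$, $S^\top Y=0$ and $E^\top S=0$. So $\widehat Y$ satisfies both constraints for every choice of signs.

Fix $j$, and let $y=[E+Z,\ Y]^\top x_j$. Let $z$ be the vector $\Gamma^{1/2}S^\top x_j$ preceded by $p$ zeros, so that $[E+Z,\ \widehat Y]^\top x_j=y+z$. Put
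\[
\sigma_j^2=\E\|z\|^2=\eta\sum_i\|\Gamma^{1/2}S_i^\top x_j\|^2 .
\]
From $\|x_j\|\le1$ and $S_i^\top CS_i\preceq\mu I$ we obtain
\begin{equation}\label{eq:sigma}
\sigma_j^2\le\eta,\qquad \sum_jw_j\sigma_j^2\le\mu\tr\Gamma=\mu\,(q-\|Y\|_F^2).
\end{equation}
As $z$ is a random signed sum of fixed vectors, $\E\|y+z\|^2=\|y\|^2+\sigma_j^2$ and
\[
\Var\|y+z\|^2=4\,\E\langle y,z\rangle^2+\Var\|z\|^2\le4\|y\|^2\sigma_j^2+2\sigma_j^4 .
\]
Using Eq.~\eqref{eq:psi} and $\psi'(s)\le1+Ls$, we get
\[
\E\,\psi(\|y+z\|^2)\le\psi(\|y\|^2)+\sigma_j^2+3L\sigma_j^2(\|y\|^2+\sigma_j^2)\le(1+3L\eta)\big(\psi(\|y\|^2)+\sigma_j^2\big).
\]
Sum over $j$ with the weights $w_j$, apply Eq.~\eqref{eq:sigma}, and take the best of the $2^B$ sign patterns.
\end{proof}

\begin{algorithm}[htb]
\caption{Approximation Scheme for Eq.~\eqref{eq:main}}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} data $x_j$, weights $w_j$, target dimension $r$, accuracy $\eps$
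\STATE {\bfseries Initialization:} construct $\psi,L,B$ and diagonalize $C$; if $\lambda_k=0$, return the PCA solution; otherwise scale the weights so that $\lambda_1+\dots+\lambda_k=1$
\IF{$\lambda_k\le\eta^3$}
\STATE Minimize $F$ over $\bbF_k$ to additive accuracy $\eta$, and obtain $R$ from Lemma~\ref{lem:round}
\ELSE
\STATE Solve Eq.~\eqref{eq:prog} to additive accuracy $\eta$ for each $A\in\mathcal A$, and keep the pair $(Z,Y)$ with the least $\Psi$
\STATE If $\mu<B$, obtain $\widehat Y$ from Lemma~\ref{lem:fill}; if $\mu=B$, put $\widehat Y=Y$
\STATE Let $R$ be the projection onto the range of $[E+Z,\ \widehat Y]$
\ENDIF
\STATE {\bfseries Output:} $R$
\end{algorithmic}
\end{algorithm}

\section{Approximation Analysis}
We will use one perturbation bound twice. Suppose that $\Phi(W)\le2L$, that $\|W'^\top x_j\|\le\|W^\top x_j\|+d_j$ for all $j$, and that $\sum_jw_jd_j^2\le\eta^2$. Then Eqs.~\eqref{eq:psi} and~\eqref{eq:norm} and Cauchy--Schwarz give
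\begin{equation}\label{eq:pert}
\Phi(W')\le\Phi(W)+L\big(2\eta\sqrt{2L}+\eta^2\big)\le\Phi(W)+3L^2\eta .
\end{equation}

The following proposition removes the dependence on the rank. It says that, in some nearly optimal solution, all but $B^{10}$ of the discarded directions are a small tilt of the first $p$ eigenvectors.

\begin{proposition}\label{prop:structure}
If $\lambda_k>\eta^3$, there are $Z\in\R^{m\times p}$ and $Y\in\R^{m\times q}$ such that
\[
E^\top Z=0,\quad E^\top Y=0,\quad\|Z\|\le\eta,\quad Y^\top Y=I,\quad\Phi([E+Z,\ Y])\le\OPT+3L^2\eta .
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Let $R^\star=W^\star W^{\star\top}$ be optimal, where $W^\star\in\R^{m\times k}$ has orthonormal columns. If $p=0$, take $Y=W^\star$. Otherwise $q=B^{10}$. Put $l=p+B^6$. Then $k-l\ge B^{10}/2$, and $\lambda_{l+1}+\dots+\lambda_k\le1$ gives
\begin{equation}\label{eq:light}
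\lambda_l\le2B^{-10}.
\end{equation}
By the polar decomposition, we may multiply $W^\star$ on the right by an orthogonal matrix so that its first $l$ rows are $[D,\ 0]$, where $D$ is a symmetric $l\times l$ matrix with $0\preceq D\preceq I$. Since $\tr R^\star=k$,
\begin{equation}\label{eq:holes}
\tr(I-D^2)=\sum_{i\le l}(1-R^\star_{ii})\le\sum_{i\le k}(1-R^\star_{ii})=\sum_{i>k}R^\star_{ii}\le\frac{\tr(CR^\star)}{\lambda_k}\le LB^3\le B^4 .
\end{equation}
Let $T\subset\R^l$ be spanned by eigenvectors for the $B^6$ largest eigenvalues of $I-D^2$. On the orthogonal complement of $T$, the eigenvalues of $I-D^2$ are at most $B^4/B^6=\eta^2$.

We now move the unknown space $T$ to a known position. Let $T_0=\mathrm{span}(e_{p+1},\dots,e_l)$. Choose an orthogonal $l\times l$ matrix $O$ that maps $T_0$ onto $T$ and is the identity on $(T_0+T)^\perp$. The matrix $O-I$ has rank at most $2B^6$ and norm at most $2$, so $\|O-I\|_F\le3B^3$. Moreover,
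\[
O^\top DO=D_0\oplus D_1,\qquad D_0\in\R^{p\times p},\qquad I-D_0^2\preceq\eta^2I .
\]
The matrix $\widetilde W=(O^\top\oplus I_{m-l})\,W^\star\,(O\oplus I_{k-l})$ has orthonormal columns, and its first $p$ rows are $[D_0,\ 0]$. We can therefore write
\[
\widetilde W=[ED_0+Z,\ Y],\qquad E^\top Z=0,\quad E^\top Y=0 .
\]
Orthonormality gives $Y^\top Y=I$ and $Z^\top Z=I-D_0^2$, so $\|Z\|\le\eta$.

It remains to bound the cost. Since $\|\widetilde W^\top x\|=\|W^{\star\top}(O\oplus I)x\|$, we have $\|[E+Z,\ Y]^\top x_j\|\le\|W^{\star\top}x_j\|+d_j$ with
\[
d_j=\|((O-I)\oplus0)\,x_j\|+\|(I-D_0)E^\top x_j\| .
\]
Both terms involve only the first $l$ coordinates of $x_j$. Also $\|I-D_0\|_F^2\le\tr(I-D_0^2)\le B^4$ by Eq.~\eqref{eq:holes}. Thus Eq.~\eqref{eq:light} yields
\[
\Big(\sum_jw_jd_j^2\Big)^{1/2}\le\sqrt{\lambda_l}\,\big(\|O-I\|_F+\|I-D_0\|_F\big)\le\sqrt2\,B^{-5}(3B^3+B^2)\le\eta ,
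\]
and Eq.~\eqref{eq:pert} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:second}
If $\lambda_k>\eta^3$, then Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(P1):] For each $A\in\mathcal A$, Eq.~\eqref{eq:prog} is a convex program.
\item[(P2):] The selected pair satisfies $\Psi(Z,Y)\le\OPT+8L^2\eta$.
\item[(P3):] The output $R$ lies in $\bbP_k$, and $F(R)\le(1+\eps)\OPT$.
\end{itemize}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:second}]
We take the three properties in turn.
\begin{itemize}
\item {\bf Showing (P1):} The constraints are convex. The function $\psi_0(s)=\psi(s)-s$ is convex and nondecreasing. With $W=[E+Z,\ Y]$, and with $Y_i$ denoting the $i$th row of $Y$,
\[
\Psi(Z,Y)=\sum_jw_j\psi_0(\|W^\top x_j\|^2)+\tr\big((E+Z)^\top C(E+Z)\big)+\sum_{i>p}(\lambda_i-\mu)\|Y_i\|^2+\mu q .
\]
The first two terms are convex. In the third, the rows with $i\in J$ are fixed, and all other coefficients are nonnegative.

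\item {\bf Showing (P2):} Let $(Z_0,Y_0)$ be the pair from Proposition~\ref{prop:structure}. Form $Y'$ from $(1-\rho)Y_0$ by rounding each entry in the rows $J$ to the nearest multiple of $B^{-24}$. At most $B^{22}$ entries change, so $\|Y'-(1-\rho)Y_0\|_F\le\rho/2$. Hence $\|Y'\|\le1-\rho/2$, the matrix $A=Y'_J$ lies in $\mathcal A$, and $(Z_0,Y')$ is feasible for this $A$.

Scaling $Y_0$ by $1-\rho$ does not increase $\Phi$. The rounding affects only rows with $\lambda_i\le B$, so Eq.~\eqref{eq:pert} applies with $\sum_jw_jd_j^2\le B\rho^2\le\eta^2$. Therefore $\Phi([E+Z_0,\ Y'])\le\OPT+6L^2\eta$. Finally, $\|Y'\|_F\ge(1-2\rho)\sqrt q$, so $\mu(q-\|Y'\|_F^2)\le4\rho qB\le\eta$. Adding the error $\eta$ of the solver gives (P2).

\item {\bf Showing (P3):} By (P2), $\Psi(Z,Y)\le2L$. If $\mu=B$, the second term of $\Psi$ gives $\tr(I-Y^\top Y)\le2L\eta$. If $\mu<B$, Lemma~\ref{lem:fill} applies. In both cases the matrix $W=[E+Z,\ \widehat Y]$ satisfies
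\[
E^\top\widehat Y=0,\qquad\widehat Y^\top\widehat Y\succeq(1-2L\eta)I,\qquad\Phi(W)\le(1+3L\eta)\Psi(Z,Y).
\]
Since $W=[E,\ \widehat Y]+[Z,\ 0]$ and $\|Z\|\le\eta$, all $k$ singular values of $W$ are at least $1-3L\eta$. So $R$ has rank $k$. As $L\eta\le1/50$, we also have $R\preceq(1+7L\eta)WW^\top$. Eqs.~\eqref{eq:psi} and~\eqref{eq:norm} now give $F(R)\le(1+7L^2\eta)\Phi(W)$, and therefore
\[
F(R)\le(1+7L^2\eta)(1+3L\eta)(1+8L^2\eta)\OPT\le e^{18L^2\eta}\OPT\le(1+\eps)\OPT .\qedhere
\]
\end{itemize}
\end{proof}

\begin{theorem}[Approximation scheme]\label{thm:scheme}
Let $\varphi$ be admissible, convex and of order one. For all data with $\|x_j\|\le1$, all weights, all $r$ and all $\eps\in(0,1]$, a deterministic algorithm finds $R\in\bbP_k$ with
\[
F_\varphi(R)\le(1+\eps)\min_{R'\in\bbP_k}F_\varphi(R')
\]
in time $2^{\mathrm{poly}(1/\eps)}\mathrm{poly}(m,n)$. Neither polynomial depends on $r$.
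\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
If $\lambda_k\le\eta^3$, then $\bbP_k\subset\bbF_k$ and Lemma~\ref{lem:round} give
\[
F(R)\le(1+4L\eta)(\OPT+\eta)+L\eta\le(1+7L\eta)\OPT\le(1+\eps)\OPT .
\]
Otherwise (P3) gives the same bound. By Lemma~\ref{lem:smooth}, the ratio for $F_\varphi$ is at most $(1+\eps)^2\le1+3\eps$, so it suffices to run Algorithm~\ref{alg} with $\eps/3$.

We have $|\mathcal A|\le(3B^{24})^{2B^{21}}=2^{\mathrm{poly}(1/\eps)}$. Each convex program has an explicit objective and a bounded feasible set given by semidefinite constraints. Within its affine hull, $\bbF_k$ contains a ball of radius $1/m$ around $(k/m)I$. The feasible set of Eq.~\eqref{eq:prog} contains a ball of radius $\rho/2$ around the point whose free entries are zero. The ellipsoid method therefore solves each program in polynomial time~\cite{gls}.
\end{proof}

\begin{theorem}[Spherical PCA]\label{thm:spca}
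For every $X\in\R^{m\times n}$, every $r$ and every $\eps\in(0,1]$, a feasible pair for Eq.~\eqref{eq:spca} with $h(U,V)\le(1+\eps)\min h$ can be found deterministically in time $2^{\mathrm{poly}(1/\eps)}\mathrm{poly}(m,n)$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:spca}]
The loss $\varphi_{\rm sph}$ is admissible, convex and of order one. Apply Theorem~\ref{thm:scheme} to the vectors $x_j/\|x_j\|$ with weights $\|x_j\|$, omitting zero columns. Let $U$ be an orthonormal basis of $\ker R$, and choose the best $V$ for it. The claim follows from Eq.~\eqref{eq:equiv}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:scheme} also covers subspaces that must contain a given vector, such as an intrinsic mean. One projects the data onto the orthogonal complement of that vector, which keeps their norms at most one.
\end{remark}

\begin{remark}
We have counted arithmetic operations and treated eigendecomposition as a polynomial-time primitive. For rational input, polynomially many bits suffice. The increments $\varphi(\frac{i+1}d)-\varphi(\frac id)$ in Lemma~\ref{lem:smooth} can be replaced by nondecreasing rational approximations with relative error $O(\eps)$. The case $\lambda_k=0$ is an exact rank test, and otherwise $\lambda_k$ is at least inverse exponential in a polynomial of the input length. No step uses a gap between eigenvalues. We may therefore replace $C$ and $P$ by exponentially close matrices with rational orthonormal eigenbases, which adds an exponentially small error to each inequality. Rounding errors in $\widehat Y$ are absorbed by the last step of (P3).
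\end{remark}

\section{Hardness Analysis}
We now show that the hypotheses of Theorem~\ref{thm:scheme} are necessary. In this section $r$ is part of the input.

\begin{theorem}[Classification]\label{thm:hard}
Let $\varphi$ be admissible, and consider Eq.~\eqref{eq:main} for unit vectors with equal weights.
\begin{itemize}
\item[(H1):] If $\varphi$ is not convex, approximation within some constant factor greater than one is NP-hard.
\item[(H2):] The same holds if $\varphi$ has order $a>1$.
\item[(H3):] If $\varphi$ is convex and not linear, approximation within $1+\Omega(n^{-3})$ is NP-hard. Under the Exponential Time Hypothesis, no approximation scheme runs in time $2^{o(\eps^{-1/3})}$ times a polynomial in the input length.
\end{itemize}
Consequently, if $\mathrm P\ne\mathrm{NP}$, a polynomial-time approximation scheme exists if and only if $\varphi$ is convex and of order one. A fully polynomial scheme exists if and only if $\varphi$ is linear.
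\end{theorem}

In particular, (H3) applies to spherical PCA. The proof needs two lemmas. The first lets a reduction use only a chosen piece $[\alpha,\beta]$ of the loss.

\begin{lemma}\label{lem:restrict}
Let $0\le\alpha<\beta\le1$ and $0\le k\le d$. Let $y_j\in\R^d$ satisfy $\|y_j\|\le1$, let $\sum_jw_j\le3$, and put
\[
\OPT_{\alpha,\beta}=\min_{R\in\bbP_k}\sum_jw_j\,\varphi\big(\alpha+(\beta-\alpha)\,y_j^\top Ry_j\big).
\]
In time polynomial in the size of these data and $1/\nu$, one can construct an instance of Eq.~\eqref{eq:main}, with rational unit vectors and equal weights, whose optimum is within $\nu$ of $\OPT_{\alpha,\beta}$.
\end{lemma}
\begin{proof}
Let $\omega$ be the modulus of continuity of $\varphi$, let $\zeta>0$ be small, and put $K=\lceil(d+1)/\zeta^3\rceil$. Add orthonormal vectors $f_0,f_1,\dots,f_K$ orthogonal to $\R^d$. For each $j$ and each $1\le i\le K$, take the point
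\[
x_{ji}=c_jf_0+\sqrt\alpha\,f_i+z_j,\qquad z_j=\sqrt{\beta-\alpha}\;y_j,
\]
with weight $w_j/K$, where $c_j\ge0$ makes it a unit vector. Take also the point $f_0$, with a weight $w_0=\mathrm{poly}(1/\zeta)$ such that $w_0\varphi(\zeta^2)>3\varphi(1)$. The target dimension is $d-k+1$.

Adding $f_0$ to an optimal $(d-k)$-dimensional subspace of $\R^d$ gives the cost $\OPT_{\alpha,\beta}\le3\varphi(1)$.

Conversely, let $R$ be optimal for the new instance, and put $Q=I-R$. The weight $w_0$ forces $\|Rf_0\|\le\zeta$. The unit vector $g=Qf_0/\|Qf_0\|$ then satisfies $\langle g,f_0\rangle^2\ge1-\zeta^2$, so $|\langle g,z_j\rangle|\le\zeta$. The matrix $Q-gg^\top$ is a projection of rank $d-k$. Its compression to $\R^d$ is therefore dominated by $I-R'$ for some projection $R'$ of rank $k$ on $\R^d$.

Since $\sum_i\|Qf_i\|^2\le d+1$, all but $\zeta K$ of the indices $i\ge1$ satisfy $\|Qf_i\|\le\zeta$. For these indices,
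\[
x_{ji}^\top Rx_{ji}\ge\|R(\sqrt\alpha f_i+z_j)\|^2-2\zeta\ge\alpha+\|z_j\|^2-\|Qz_j\|^2-4\zeta\ge\alpha+z_j^\top R'z_j-5\zeta .
\]
The new optimum is thus at least $\OPT_{\alpha,\beta}-3\omega(5\zeta)-3\zeta\varphi(1)$.

Replacing each $x_{ji}$ by a rational unit vector within distance $\zeta$ changes the objective by at most $3\omega(2\zeta)$. By H\"older continuity, all these errors total at most $\nu/2$ for some $\zeta$ with $1/\zeta=\mathrm{poly}(1/\nu)$. Finally, round the weights to multiples of one sufficiently small inverse polynomial, and repeat the points accordingly.
\end{proof}

We reduce from Max-Cut in the following form~\cite{hastad}. There are constants $0\le c_1<c_2$ such that it is NP-hard to distinguish multigraphs in which some cut misses at most a fraction $c_1$ of the edges (YES) from those in which every cut misses at least a fraction $c_2$ (NO).

Given such a graph and an integer $D\ge1$, replace each vertex of degree $t$ by a cloud of $Dt$ copies. Let $N$ be the total number of copies. Draw a pair $(u,v)$ by choosing a uniformly random oriented edge and then a uniformly random copy of each endpoint. This distribution is symmetric, its marginals are uniform, and $\Pr[v=v_0\mid u]\le1/D$ for every $v_0$. In the YES case, some $\sigma\in\{\pm1\}^N$ that is constant on clouds has $\Pr[\sigma_u=\sigma_v]\le c_1$. In the NO case, every $\sigma$ has $\Pr[\sigma_u=\sigma_v]\ge c_2$, as one sees by giving each original vertex the sign of a random copy.

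\begin{lemma}\label{lem:flat}
Let $\vartheta$ be continuous, strictly increasing and convex on $[0,\infty)$, with $\vartheta(0)=0$. Suppose that some supporting line at $1$ lies strictly below $\vartheta$ on $[0,1)$. There are a rational $\iota\in(0,1]$ and constants $0<t_1<t_2$ with the following property. On the set $\{z\in\R^N:\|z\|^2=N\}$, the function
\[
H(z)=\E\,\vartheta(z_v^2)+\iota\,\E\,\vartheta\big((z_u+z_v)^2/4\big)
\]
is at most $t_1$ at some sign vector in the YES case, and is at least $t_2$ everywhere in the NO case.
\end{lemma}
\begin{proof}
Choose $\zeta\in(0,1)$ such that $\vartheta_0=\vartheta((1-\zeta)^2)$ satisfies $\vartheta_0c_2>\vartheta(1)c_1$. On $[0,(1-\zeta)^2]$, the function $\vartheta$ exceeds the supporting line by at least some $\delta>0$. Choose $\iota$ with $2\iota\vartheta_0\le\delta$. In the YES case, $H(\sigma)\le t_1:=\vartheta(1)+\iota\vartheta(1)c_1$. In the NO case, let $\pi$ be the fraction of copies with $|z_v|<1-\zeta$. Since $\E z_v^2=1$, comparison with the signs of $z$ gives
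\[
H(z)\ge\vartheta(1)+\delta\pi+\iota\vartheta_0(c_2-2\pi)\ge t_2:=\vartheta(1)+\iota\vartheta_0c_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In each case we produce a gap in $\OPT_{\alpha,\beta}$ and apply Lemma~\ref{lem:restrict}.
\begin{itemize}
\item {\bf Showing (H1):} For small $\kappa_0>0$, the function $\varphi(s)+\kappa_0s^2$ is still not convex, so it lies above its chord on some interval $[\alpha,\beta]$. On that interval, $\varphi$ exceeds its own chord by at least $\kappa_0(s-\alpha)(\beta-s)$. Thus, for some $\kappa\in(0,1]$,
\[
\vartheta(t):=\frac{\varphi(\alpha+(\beta-\alpha)t)-\varphi(\alpha)}{\varphi(\beta)-\varphi(\alpha)}\ge t+\kappa t(1-t)\qquad(0\le t\le1).
\]
Let $\Delta=\vartheta(\frac12)-\frac12>0$, and let $\omega$ now be the modulus of continuity of $\vartheta$. Fix $\zeta\in(0,\frac12)$ with
\begin{equation}\label{eq:zeta}
2\omega(2\zeta)+2\zeta<\Delta(c_2-c_1).
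\end{equation}

\emph{A gadget with two states.} For small $\gamma>0$, let $y_1=(\cos\gamma,\sin\gamma)$, $y_2=(\sin\gamma,\cos\gamma)$ and $\delta=\langle y_1,y_2\rangle=\sin2\gamma$. The matrix $y_1y_1^\top+y_2y_2^\top$ has eigenvalues $1\pm\delta$. For $2\times2$ matrices $0\preceq P\preceq I$, put
\[
s_i=y_i^\top Py_i,\qquad g(P)=\vartheta(s_1)+\vartheta(s_2)-\tr P,\qquad g_0=\min g .
\]
The projection onto $y_1^\perp$ shows that $g_0\le\vartheta(1-\delta^2)-1<0$. On the other hand, for small $\gamma$,
\begin{align*}
g(P)&\ge\big((1+\tfrac\kappa2)(1-\delta)-1\big)\tr P\ge0&&\text{if }s_1,s_2\le\tfrac12,\\
g(P)&\ge\big(1-(1-\tfrac\kappa2)(1+\delta)\big)\tr(I-P)\ge0&&\text{if }s_1,s_2\ge\tfrac12.
\end{align*}
In all cases $g(P)\ge\kappa\sum_is_i(1-s_i)-2\delta$. So $g(P)<0$ forces one of $s_1,s_2$ to be $O(\gamma)$ and the other to be $1-O(\gamma)$. We also have $P_{ii}=s_i+O(\gamma)$ and $P_{12}^2\le P_{11}P_{22}$. We can therefore fix $\gamma$ so that every $P$ with $g(P)<0$ lies within $\zeta$ of $\diag(1,0)$ or of $\diag(0,1)$.

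Next fix a rational $\iota\in(0,|g_0|/2]$, and note that $\iota\le1$. Then fix a power of two $D\ge\zeta^{-3}$, large enough that some $P_+$ with eigenvalues in $D^{-1}\mathbb Z$ has $g(P_+)\le g_0+\iota\zeta<0$. Exchanging the two coordinates preserves $g$ and the trace. We may thus assume that $P_+$ is within $\zeta$ of $\diag(1,0)$, and we let $P_-$ be its image under the exchange.

\emph{The instance.} Give each of the $N$ copies $v$ its own plane, with orthonormal basis $e_{v1},e_{v2}$. Place $y_1$ and $y_2$ in each plane, each with weight $1/N$. For each pair $(u,v)$, add the vector $y_{uv}=(e_{u1}+e_{v2})/\sqrt2$ with weight $\iota\Pr[(u,v)]$. Put $k=N\tr P_+$, which is an integer because $D$ divides $N$. Let $R_v$ denote the $2\times2$ diagonal blocks of $R\in\bbP_k$. Then $\OPT_{\alpha,\beta}=(2+\iota)\varphi(\alpha)+(\varphi(\beta)-\varphi(\alpha))\min_RH(R)$, where
\[
H(R)=\frac kN+\E\,g(R_v)+\iota\,\E\,\vartheta(y_{uv}^\top Ry_{uv}),\qquad y_{uv}^\top Ry_{uv}=\frac{(R_u)_{11}+(R_v)_{22}}2+e_{u1}^\top Re_{v2}.
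\]
For a sign vector $\sigma$, put $t_{uv}=\frac12+\frac14(\sigma_u-\sigma_v)\in\{0,\frac12,1\}$. The symmetry of $(u,v)$ gives $\E\,\vartheta(t_{uv})=\frac12+\Delta\Pr[\sigma_u=\sigma_v]$.

\emph{The YES case.} Take the sign vector $\sigma$ that is constant on clouds, and split each cloud into groups of $D$ copies. For a group with sign $\pm$, write $P_\pm=\frac{n_1}Da_1a_1^\top+\frac{n_2}Da_2a_2^\top$ with $a_1,a_2$ orthonormal. On this group use the projection
\[
\Pi_{D,n_1}\otimes a_1a_1^\top+\Pi_{D,n_2}\otimes a_2a_2^\top,
\]
all of whose diagonal blocks equal $P_\pm$. The direct sum $R$ of these projections has rank $k$ and has no entries between different clouds. Hence $|y_{uv}^\top Ry_{uv}-t_{uv}|\le\zeta$, and
\[
H(R)\le\frac kN+g_0+\iota\Big(\frac12+\Delta c_1+\omega(\zeta)+\zeta\Big).
\]

\emph{The NO case.} Let $R\in\bbP_k$, and let $\pi$ be the fraction of copies with $g(R_v)\ge0$. Then $\E\,g(R_v)\ge g_0+\pi|g_0|$. Put $\sigma_v=1$ if $R_v$ is within $\zeta$ of $\diag(1,0)$, and $\sigma_v=-1$ otherwise. For each $u$ we have $\sum_v(e_{u1}^\top Re_{v2})^2\le1$, so $|e_{u1}^\top Re_{v2}|>\zeta$ with probability at most $1/(D\zeta^2)\le\zeta$. Thus $|y_{uv}^\top Ry_{uv}-t_{uv}|\le2\zeta$ outside an event of probability at most $2\pi+\zeta$. Since $0\le\vartheta\le1$ and $2\iota\le|g_0|$, we obtain
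\[
H(R)\ge\frac kN+g_0+\iota\Big(\frac12+\Delta c_2-\omega(2\zeta)-\zeta\Big).
\]
By Eq.~\eqref{eq:zeta}, the two cases differ by a positive constant, while $\OPT_{\alpha,\beta}\le3\varphi(1)$. Lemma~\ref{lem:restrict} with a small constant $\nu$ proves (H1). Because $\nu$ is constant, the reduction needs only finitely many digits of $\alpha$, $\beta$ and $\gamma$.

\item {\bf Showing (H2):} Apply Lemma~\ref{lem:flat} with $\vartheta(t)=t^a$ and $D=1$. In $\R^N$, take the vectors $e_v$ with weights $1/N$ and the vectors $(e_u+e_v)/2$ with weights $\iota\Pr[(u,v)]$. Take $k=1$, so that $R=zz^\top/N$ with $\|z\|^2=N$. Let $\zeta>0$ be a small constant, put $\alpha=0$, and choose $\beta$ so that $|\varphi(s)/(cs^a)-1|\le\zeta$ on $(0,\beta]$. Then $\OPT_{\alpha,\beta}$ is within a factor $1\pm\zeta$ of $c(\beta/N)^a\min H$. Lemma~\ref{lem:restrict} with $\nu=\zeta c(\beta/N)^a$ preserves a constant ratio between the two cases.

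\item {\bf Showing (H3):} Since $\varphi$ is convex and not linear, the function $\chi(s)=\varphi(s)-\varphi(1)s+\kappa s(1-s)$ has a negative minimum for some rational $\kappa>0$. It vanishes at $0$ and $1$. For small $\nu$, a grid search finds in time $\mathrm{poly}(1/\nu)$ a rational $s_0$ with $\chi(s_0)\le\min\chi+\nu$. This point lies in $[\delta,1-\delta]$ for a rational constant $\delta>0$. Rearranging $\chi(s)\ge\chi(s_0)-\nu$ gives, for some slope $\tau$,
\begin{equation}\label{eq:support}
\varphi(s)\ge\varphi(s_0)+\tau(s-s_0)+\kappa(s-s_0)^2-\nu\qquad(0\le s\le1).
\end{equation}

Take an instance of monotone 1-in-3-SAT~\cite{schaefer} with $d-1$ variables and $M$ clauses. To a clause $\{i_1,i_2,i_3\}$ assign the unit vector $y=(e_{i_1}+e_{i_2}+e_{i_3}+e_d)/2\in\R^d$. The instance is satisfiable exactly when some sign vector is orthogonal to all clause vectors. Use the vectors $e_i$ with weights $1/d$ and the clause vectors with weights $1/M$. Put $k=1$, $\alpha=s_0-\delta/d\ge\delta/2$ and $\beta=\alpha+\delta$. For a unit vector $z$, the objective at $R=zz^\top$ is
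\[
\frac1d\sum_i\varphi(\alpha+\delta z_i^2)+\frac1M\sum_y\varphi(\alpha+\delta\langle y,z\rangle^2).
\]
The numbers $\alpha+\delta z_i^2$ have mean $s_0$, so the first term is at least $\varphi(s_0)-\nu$. The second is at least $\varphi(\alpha)$. A satisfying assignment gives the value $\varphi(s_0)+\varphi(\alpha)$.

Suppose that the instance is not satisfiable. If $\big|\sqrt d\,|z_i|-1\big|\ge\frac14$ for some $i$, then Eq.~\eqref{eq:support} raises the bound on the first term by $\kappa\delta^2/(16d^3)$. Otherwise, a clause violated by the signs of $z$ has $\langle y,z\rangle^2\ge1/(4d)$. Convexity and $\varphi(0)=0$ give $\varphi(\alpha+t)\ge(1+t)\varphi(\alpha)$, so the bound on the second term rises by $\delta\varphi(\delta/2)/(4dM)$.

Taking $\nu$ to be a small multiple of $(d+M)^{-3}$, here and in Lemma~\ref{lem:restrict}, we obtain a ratio $1+\Omega((d+M)^{-3})$ with $n\ge d+M$. This proves the NP-hardness. The standard reduction from 3-SAT to monotone 1-in-3-SAT has linear size, so the Exponential Time Hypothesis excludes time $2^{o(d+M)}$~\cite{ipz}. This proves the second claim of (H3).
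\end{itemize}
The final assertions follow from (H1)--(H3), Theorem~\ref{thm:scheme}, and the fact that a linear loss is ordinary PCA.
\end{proof}

The last result shows that the bound on the norms of the data cannot be dropped from Theorem~\ref{thm:scheme}.

\begin{theorem}[Data without normalization]\label{thm:euclid}
Let $\varphi:[0,\infty)\to[0,\infty)$ be nonlinear, and suppose that $s\mapsto\varphi(S^2s)$ is admissible for every positive integer $S$. For data of unrestricted norm, Eq.~\eqref{eq:main} is NP-hard to approximate within some constant factor greater than one.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
If $\varphi$ is not convex on some interval $[0,S^2]$, apply (H1) to data of norm $S$. Otherwise $\varphi$ is convex, and it is nonlinear on some $[0,S^2]$. The argument for Eq.~\eqref{eq:support}, with an exact minimizer, gives a point $s_0>0$ at which a supporting line touches $\varphi$ nowhere else. Lemma~\ref{lem:flat} therefore applies to $\vartheta(t)=\varphi(s_0t)$.

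Take the vectors and weights from (H2), again with $k=1$. Multiply the vectors by a rational number whose square lies in $[s_0N,(1+\zeta)s_0N]$. In the NO case the optimum is at least $t_2$, by monotonicity. In the YES case it is at most $t_1\vartheta(1+\zeta)/\vartheta(1)$, which is less than $t_2$ for a small constant $\zeta$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Synthetic Instances}
Three instances of Eq.~\eqref{eq:spca} show that simpler methods do not give Theorem~\ref{thm:spca}.
\begin{enumerate}
\item \textbf{Local minimization.} Let $m=2$, $r=1$ and $x_\pm=(\cos\gamma,\pm\sin\gamma)$. With $V=[1,-1]$ we have $h(u,V)=4-4u_2\sin\gamma$. So $u=e_2$ gives a strict local minimizer, with value $4-4\sin\gamma$. The optimum is at most $4-4\cos\gamma$, and the ratio is unbounded as $\gamma\to0$.
\item \textbf{Normalized PCA.} Let $r=m-1$, and take $K$ copies of $e_1$ and $K+1$ copies of every other $e_i$. PCA discards $e_1$ and pays $2K$. Discarding $(1,\dots,1)/\sqrt m$ costs at most $(K+1)\,m\,\varphi_{\rm sph}(1/m)$. The ratio tends to $2$ as $K,m\to\infty$.
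\item \textbf{Convex relaxation.} Let $m=2$ and $r=1$, and spread $n$ points evenly on the unit circle. The matrix $I/2\in\bbF_1$ costs $2-\sqrt2<0.59$ per point. The cost per point of every line tends to $2-4/\pi>0.72$ as $n\to\infty$. The relaxation alone therefore has a constant gap.
\end{enumerate}

\subsection{Common Angle Losses}
If $\ell(\theta)=\varphi(\sin^2\theta)$ is differentiable on $(0,\pi/2)$, then $\varphi'(\sin^2\theta)=\ell'(\theta)/\sin2\theta$. For such an admissible loss, Theorem~\ref{thm:scheme} applies exactly when this quotient is nondecreasing and has a positive limit at zero. Table~\ref{tab} lists the outcome of this test. For the Huber loss of the angle with threshold $t\in(0,\pi/2]$, the quotient is $\min(\theta,t)/\sin2\theta$, so the complexity changes at $t=\pi/4$.

\begin{table}[htb]
\centering
\caption{Complexity of Eq.~\eqref{eq:main} for unit vectors, with $r$ part of the input. The exponent $p$ is a positive rational number.}
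\label{tab}
\begin{tabular}{lccc}
\toprule
Loss $\ell(\theta)$ & Ordinary PCA & NP-hard, with a scheme & NP-hard within a constant\\
\midrule
$1-\cos^p\theta$ (spherical PCA at $p=1$) & $p=2$ & $p<2$ & $p>2$\\
$\theta^p$ (geodesic distance) & -- & $p=2$ & $p\ne2$\\
$\sin^p\theta$ & $p=2$ & -- & $p\ne2$\\
Huber loss of $\theta$ & -- & $t\ge\pi/4$ & $t<\pi/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Spherical PCA can be solved to any fixed relative accuracy in polynomial time, for all data and all ranks. Unless $\mathrm P=\mathrm{NP}$, the admissible angle losses with this property are exactly those that are convex in $\sin^2\theta$ and quadratic at small angles. Without normalization, only ordinary PCA has it. The polynomial in the exponent of our running time has a large degree, so Algorithm~\ref{alg} settles the approximability of the problem but is not a practical method. Under the Exponential Time Hypothesis some power of $1/\eps$ in the exponent is necessary, and we leave the best power open.

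\end{document}
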